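# The Limits of Malicious Node Detection via Ranking: Identifiability from Four Nodes and a Doubly Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

MANDERA detects malicious nodes in federated learning from the matrix of coordinatewise ranks of their messages. Its theory treats the coordinates as independent and examines the separation of the nodes under four specific attacks. This paper studies how far any detector based on that matrix can go when the coordinates are dependent. We assume that benign nodes form a majority, and that benign and malicious messages are drawn from distributions $G$ and $F$ on $\mathbb R^p$, independently across nodes and epochs.

If there are at least two malicious nodes, a single detector eventually identifies them for every $F\neq G$. The reason is that Lehmann's characterization of $F=G$ by the ranks of four observations extends to every dimension. This guarantee cannot be made fast. For any fixed number of nodes and large $p$, we construct a $G$ with pairwise independent standard Gaussian coordinates under which every rank detector needs $\exp(\exp(\Omega(p)))$ epochs to find nodes that negate their messages. Yet the signs of one message reveal whether its sender is malicious. Among all pairs $(F,G)$ with that last property, the doubly exponential order is tight when there are at least two malicious and four benign nodes.

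## 1. Introduction

In federated learning, a central node trains a model from gradient messages sent by $n$ local nodes, some of which may be controlled by an attacker. One family of defenses limits the influence of such nodes by robust aggregation (Yin et al., 2018). Another tries to exclude them, using distances between messages in one epoch (Blanchard et al., 2017) or accumulated over many epochs (Alistarh, Allen-Zhu and Li, 2018).

Distances are sensitive to the very different scales of the $p$ coordinates of a gradient. For this reason, Zhu, Zhao, Luo and Deng (2021) proposed MANDERA, which ranks the nodes within each coordinate and clusters them by the mean and standard deviation of their ranks. Their Theorem 3.2 concerns a general attack, in which benign and malicious messages follow distinct $p$-dimensional distributions $G$ and $F$. It gives the limits of the rank features as the batch size and $p$ grow. The benign and malicious limits are then compared under four specific attacks. The argument treats coordinates as independent, on the strength of approximate normality and pairwise correlation tests. The authors suggest using richer rank features and several epochs as ways to go further.

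All these extensions are functions of a sequence of rank matrices, so two questions determine their reach. Does the rank matrix distinguish every $F$ from every $G$? If so, how many epochs does it need?

For $p=1$, Lehmann (1951) showed that the ordering of two observations from each of two continuous distributions is uniformly distributed only if the distributions coincide. The multivariate results that we know of need more:

- Rank patterns of all sizes determine a copula (see Borga and Lin, 2024), but here the size of a pattern is the fixed number of nodes.
- For the related problem of independence, Weihs, Drton and Meinshausen (2018) study a five-point rank statistic that is consistent under continuous densities, and a universally consistent one that uses four points plus one for each coordinate. They conjecture that a particular four-point statistic is consistent.
- The ball divergence of Pan et al. (2018) uses a bounded number of points, but requires distances.

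We are not aware of a dimension-free version of Lehmann's theorem for coordinatewise ranks, or of matching bounds on the number of rank matrices needed under dependence.

In this paper, we answer both questions for messages that are independent across nodes and epochs. The ranks of four nodes characterize $F=G$ in every dimension, with no regularity assumption. Given a benign majority and at least two malicious nodes, exact detection therefore extends to all $F\ne G$. With one malicious node it does not.

Our main lower bound shows what this extension costs. Consider pairs $(F,G)$ for which the signs of a single message determine the type of its sender, and let $T^*$ be the number of epochs that rank detectors need in the worst case. With $n_b\ge4$ benign nodes, $2\le n_m<n_b$ malicious nodes, $n\le\sqrt p$ and $p$ large, we prove

$$
c\Big(\frac{p}{n2^{n}}+\ln p\Big)\ \le\ \ln\ln T^*\ \le\ C\Big(\frac{p}{2^{n_b}}+\ln p\Big).
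$$

The lower bound comes from a sign flipping attack. For fixed $n$ and large $p$, any two coordinates of the benign distribution can be taken to be independent and Gaussian, so no test of pairs of columns can rule the example out.

The double exponential has a combinatorial source. The upper bound uses the theorem of Erdős and Szekeres (1935). The lower bound adapts the construction, due to Hajnal and Spencer (Spencer, 1972), of small families of the suitable orders introduced by Dushnik (1950).

## 2. Mathematical formulation of rank-based detection

Let $\mathcal I_b$ and $\mathcal I_m$ be the sets of benign and malicious nodes, of sizes $n_b>n_m$ with $n=n_b+n_m$. In epoch $t$, the central node receives a message matrix $M^{(t)}\in\mathbb R^{n\times p}$, whose $i$th row comes from node $i$. The rank matrix $R^{(t)}$ replaces each column of $M^{(t)}$ by its vector of ranks, with average ranks for ties. We use the same letter for a distribution and its distribution function.

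**Definition 2.1 (General Byzantine attack).** Under the attack $(F,G)$, the rows of $M^{(1)},\dots,M^{(T)}$ are mutually independent. Benign rows have distribution $G$ and malicious rows have distribution $F$. The coordinates within a row may be arbitrarily dependent.

Ranks are unchanged when a strictly increasing function is applied to a column. Our results thus also cover coordinatewise shifts and rescalings that are common to the nodes and vary with the epoch.

**Definition 2.2 (Rank detector).** A rank detector is a possibly randomized function of $R^{(1)},\dots,R^{(T)}$ that outputs a set $\hat{\mathcal I}_m$ of nodes.

This class contains MANDERA in its single-epoch and multiple-epoch modes, with any rank features and any clustering algorithm.

**Definition 2.3 (Sign-separated attack).** The pair $(F,G)$ is sign-separated if the distributions of $(\mathbb I(x_j>0))_{j\le p}$ under $F$ and $G$ have disjoint supports. We write $T^*=T^*(n_b,n_m,p)$ for the least $T$ with the following property. For every sign-separated pair, some rank detector, which may depend on $F$, $G$ and $n_m$, satisfies $\mathbb P(\hat{\mathcal I}_m=\mathcal I_m)\ge2/3$ for every $\mathcal I_m$ of size $n_m$.

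A detector that has the same knowledge and sees the signs of the messages succeeds with probability one after a single epoch. So $T^*$ measures only the loss caused by ranking.

## 3. Malicious node detection from rank matrices with dependent columns

### 3.1 Properties of boxes spanned by messages

Let $B(y_1,\dots,y_k)$ be the smallest closed axis-parallel box containing $y_1,\dots,y_k$. The rank matrix tells us whether one message lies in the box spanned by some others. This event cannot be arbitrarily rare. For $k\ge2$, define

$$
d_k=\lfloor 8p/2^k\rfloor,\qquad N_k=2^{\,2^{d_k}+3p+2k},\qquad h_k=N_k^{-(k+1)}. \tag{1}
$$

**Lemma 3.1.** *If $X_0,\dots,X_k$ are independent draws from a distribution on $\mathbb R^p$ with continuous marginals, then $\mathbb P(X_0\in B(X_1,\dots,X_k))\ge h_k$.*

This is a form of the known lower bounds for suitable orders (Spencer, 1972; Kierstead, 1996). Since $h_2$ does not depend on the distribution, the lemma applies inside every box. Boxes spanned by two points can then be used to exhaust the distribution.

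**Lemma 3.2.** *Let $F$ and $G$ have continuous marginals. If $F(B(y,z))=G(B(y,z))$ for all $y,z$ in the support of $G$, then $F=G$.*

All proofs are given in the supplement.

### 3.2 Behavior of the rank matrix under a general attack

A random matrix is *exchangeable* if its distribution is invariant under permutations of its rows. An exchangeable rank matrix carries no information about which nodes are malicious.

Two nodes can together supply a reference point, each contributing some of its coordinates. Two more nodes can then be used to compare $F$ and $G$ at that point. These reference points are exactly the corners of the boxes in Lemma 3.2, which leads to the following theorem.

**Theorem 3.3 (Identifiability from four nodes).** *Let $F$ and $G$ be arbitrary distributions on $\mathbb R^p$, and let $X,X'\sim F$ and $Y,Y'\sim G$ be independent. The $4\times p$ rank matrix of $(X,X',Y,Y')$ is exchangeable if and only if $F=G$.*

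Two nodes of each type are necessary, by a standard moment-matching argument.

**Proposition 3.4 (A single malicious node).** *Let $n_m=1$ and $G=\mathcal N(0,I_p)$. For every $n$ and $p$, there is an $F\ne G$ under which the rank matrices have the same distribution as with no attack.*

### 3.3 A lower bound for sign flipping attacks

We consider the sign flipping attack in which each malicious node draws its own $X\sim G$ and sends $-X$. Unlike the version in Zhu et al. (2021), it needs no access to the benign messages.

Let $p\ge3$, and let $p'$ be the largest odd integer not exceeding $p$. Take a distribution $\nu$ with a density on $(0,1)^p$. Draw $U\sim\nu$ and, independently, a uniform sign vector $S\in\{-1,1\}^p$ subject to $S_1\cdots S_{p'}=1$. Set

$$
X_j=S_j\,\Phi^{-1}\Big(\frac{1+U_j}{2}\Big),\qquad 1\le j\le p, \tag{2}
$$

where $\Phi$ is the standard Gaussian distribution function. Let $G_\nu$ and $F_\nu$ be the distributions of $X$ and $-X$. The product of the first $p'$ signs is $1$ under $G_\nu$ and $-1$ under $F_\nu$, so the pair is sign-separated.

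Changing the sign of the entry of smallest absolute value in a column changes no rank. A node that holds such an entry in one of the first $p'$ columns can therefore switch type without affecting the rank matrix. For independent $U^1,\dots,U^n\sim\nu$, define

$$
\beta(\nu)=\mathbb P\Big(\text{for some }i,\text{ there is no }j\le p'\text{ with }U^i_j<\min_{i'\ne i}U^{i'}_j\Big).
$$

**Lemma 3.5.** *Under $(F_\nu,G_\nu)$, for every malicious set, the distribution of $(R^{(1)},\dots,R^{(T)})$ is within total variation distance $T\beta(\nu)$ of its distribution when all nodes are benign.*

Independent magnitudes make $\beta(\nu)$ exponentially small in $p$. Suitably ordered magnitudes make it doubly exponentially small, even when every small set of coordinates is required to be independent.

**Theorem 3.6 (Lower bound under sign flipping).** *Let $n,p\ge3$ and $\kappa=p/(n2^n)$. Let $(r,\beta)$ be given by either of the following:*

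*(a) $r$ is an integer with $1\le r\le\kappa/(3\ln(2p))$, and $\beta=\frac13\exp(-e^{\kappa})$;*

*(b) $r=p-2$, and $\beta=ne^{-(p-1)/n}$.*

*Then there is a $\nu$ with $\beta(\nu)\le\beta$ such that any $r$ coordinates of $G_\nu$ are independent standard Gaussian variables. Under $(F_\nu,G_\nu)$, for $1\le n_m<n/2$, every rank detector satisfies*

$$
\min_{|\mathcal I_m|=n_m}\mathbb P(\hat{\mathcal I}_m=\mathcal I_m)\le\binom{n}{n_m}^{-1}+T\beta. \tag{3}
$$

*In particular, $T^*\ge1/(3\beta)$.*

The first term in (3) is the success probability of a random guess. For fixed $n$, part (a) allows $r$ to be of order $p/\ln p$.

### 3.4 Malicious node detection via row swaps

Theorem 3.3 suggests grouping two nodes together when swapping their rows leaves the distribution of the rank matrix unchanged. Let $\tau_{ii'}$ denote this swap, with $\tau_{ii}$ the identity.

**Algorithm 1 (Detection via row swaps).**

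**Input:** the rank matrices $R^{(1)},\dots,R^{(T)}$.

1. Break ties uniformly at random, independently in each column and epoch.
2. Form the empirical probability mass function $\hat P$ of the $T$ resulting matrices.
3. Compute $\hat\Delta_{ii'}=\|\hat P-\hat P\circ\tau_{ii'}\|_2$ for all $i,i'$.
4. Declare node $i$ benign if $\hat\Delta_{ii'}\le T^{-1/4}$ for more than $n/2$ indices $i'$.

**Output:** the set $\hat{\mathcal I}_m$ of remaining nodes.

The algorithm needs no knowledge of $F$, $G$ or $n_m$. Since $\hat P$ has at most $T$ nonzero entries, it runs in time polynomial in $n$, $p$ and $T$.

**Theorem 3.7 (Detection guarantee).** *Let $2\le n_m<n_b$ and $F\ne G$. There is a finite $T_0$ such that Algorithm 1 satisfies*

$$
\mathbb P(\hat{\mathcal I}_m\ne\mathcal I_m)\le e^{-\sqrt T/16}<\tfrac13\qquad\text{for all }T\ge T_0 .
$$

*Suppose also that $n_b\ge4$, and let $K=\exp\exp\big(32p/2^{n_b}+C\ln(np)\big)$ for a sufficiently large absolute constant $C$.*

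*(a) If $(F,G)$ is sign-separated, we can take $T_0=K$.*

*(b) If $|F(x)-G(x)|\ge\delta>0$ for some $x\in\mathbb R^p$, we can take $T_0=(2/\delta)^K$.*

Combining Theorems 3.6 and 3.7 gives the bounds announced in the introduction.

**Corollary 3.8 (Number of epochs).** *There are absolute constants $c,C,p_0>0$ such that, for $2\le n_m<n_b$, $n_b\ge4$, $p\ge p_0$ and $n\le\sqrt p$,*

$$
c\Big(\frac{p}{n2^{n}}+\ln p\Big)\le\ln\ln T^*\le C\Big(\frac{p}{2^{n_b}}+\ln p\Big).
$$

*For fixed $n_b$ and $n_m$ in this range, $T^*=\exp(\exp(\Theta(p)))$.*

Within this range, the behavior changes when the number of nodes is logarithmic in $p$. If $n\le(1-\eta)\log_2p$ for a fixed $\eta>0$, then $T^*$ is at least doubly exponential in a power of $p$. If $n_b\ge\log_2p$, it is at most singly exponential in a power of $p$.

## 4. Numerical implications

The lower bounds are explicit, so they can be evaluated at the network size $p=29132$ used by Zhu et al. (2021). The figures below refer to our constructed distributions, and not to their image data.

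With their $n=100$ nodes, Theorem 3.6(b) gives $\beta<10^{-124}$. After $10^{120}$ epochs, no rank detector improves on random guessing by more than $10^{-4}$. In this example, any 29130 of the 29132 columns form a matrix of independent standard Gaussian variables.

With $n=6$ nodes, we have $\kappa>75$ and $6\ln(2p)<66$, so Theorem 3.6(a) applies with $r=2$. At least $\exp(e^{75})$ epochs are needed, for a benign distribution with pairwise independent Gaussian coordinates.

## 5. Conclusions and Discussions

Under Definition 2.1 and a benign majority, exact detection from ranks extends to every $F\neq G$ precisely when there are at least two malicious nodes. For a fixed number of nodes, no choice of rank features or clustering algorithm avoids a doubly exponential worst-case cost. A large dimension helps MANDERA under independence, but under dependence it can hide the attacker.

Our examples are not jointly Gaussian, so they do not contradict the analysis of Zhu et al. (2021) under its independence assumption. They are worst-case distributions, and the attack changes neither the mean nor the covariance of a message. The lower bound thus concerns detection, and makes no claim about damage to training. The upper bounds do not cover attackers who adapt to the realized benign messages.

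Three quantitative questions remain open:

- The two sides of Corollary 3.8 involve $n2^n$ and $2^{n_b}$, respectively.
- For $(n_b,n_m)=(3,2)$, we prove consistency without an explicit $T_0$.
- Theorem 3.7(b) has one more exponential than part (a), and we do not know whether this is necessary.

---

# Supplement: Technical Proofs

An *open box* is a product of open intervals, possibly unbounded. When the marginals are continuous, hyperplanes $\{x_j=t\}$ are null sets and distribution functions are continuous. We ignore such hyperplanes when decomposing sets into boxes.

If a box $B$ is contained in an open box $O$, then $O\setminus B$ is a disjoint union of at most $2p$ open boxes. To see this, classify its points by the first coordinate in which they leave $B$ and by the side on which they leave.

## S.1 Reduction to continuous marginals

Let $H_j=(F_j+G_j)/2$ be the average of the $j$th marginals. Replace every message $X$ by the vector $V$ with

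$$
V_j=H_j(X_j-)+W_j\big(H_j(X_j)-H_j(X_j-)\big),
$$

where all the $W_j$ are independent and uniform on $(0,1)$. If $X_j\sim H_j$, then $V_j$ is uniform and $X_j=H_j^{-1}(V_j)$ almost surely (Rüschendorf, 2009).

As measures, $F_j$ and $G_j$ are at most $2H_j$. Hence, under both $F$ and $G$, the variable $V_j$ has no atoms and

$$
\{X_j\le t\}=\{V_j\le H_j(t)\}\quad\text{almost surely}.
$$

Orthants therefore become boxes with the same probabilities. In particular, a difference of $\delta$ between the two distribution functions is preserved.

The ranks of the new messages are the original ranks with ties broken uniformly at random, and this operation preserves exchangeability. We may therefore assume continuous marginals in the proofs of Theorems 3.3 and 3.7. For a sign-separated pair, we retain an open box $O$ with

$$
G(O)\ge2^{-p},\qquad F(O)=0, \tag{S1}
$$

which corresponds to the most likely sign pattern under $G$.

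## S.2 Proof of Lemma 3.1

The Erdős–Szekeres theorem states that a sequence of more than $s^2$ distinct reals has a monotone subsequence of length more than $s$. Applying it successively to at most $d$ coordinates gives the following classical fact.

> Among more than $2^{2^d}$ points with no ties in any coordinate, there are distinct $x,y,z$ such that $x$ lies between $y$ and $z$ in each of at most $d$ prescribed coordinates.

We claim that any $N_k$ points of $\mathbb R^p$ with no ties include a point lying in the box spanned by $k$ others. For $k=2$, this follows from the fact above, because $d_2\ge p$.

Let $k\ge3$ and choose any point $y_0$. One of the $2^p$ orthants at $y_0$ contains a set $\mathcal S_0$ of at least $N_k/2^{p+1}$ of the other points. After reflecting coordinates, all points of $\mathcal S_0$ exceed $y_0$ in every coordinate. Put $A_0=\{1,\dots,p\}$.

Suppose that $\mathcal S_i$ and $A_i$ are given, with $|\mathcal S_i|\ge2$. Say that $y$ *beats* $x$ if $y$ exceeds $x$ in at least half of the coordinates in $A_i$. Of any two points, at least one beats the other. So some $y_{i+1}\in\mathcal S_i$ beats at least $(|\mathcal S_i|-1)/2\ge|\mathcal S_i|/4$ other points of $\mathcal S_i$.

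Classify these points by the set of coordinates in $A_i$ in which they exceed $y_{i+1}$. Let $\mathcal S_{i+1}$ be a largest class, and let $A_{i+1}$ be its set of coordinates. Then

$$
|A_{i+1}|\le|A_i|/2,\qquad |\mathcal S_{i+1}|\ge|\mathcal S_i|\,2^{-|A_i|-2}.
$$

Since $\sum_i|A_i|\le2p$, we have $|\mathcal S_i|\ge N_k2^{-3p-1-2i}>2^{2^{d_k}}$ for every $i\le k-3$. The construction can thus be run for $k-3$ steps, and it ends with $|A_{k-3}|\le d_k$.

Choose $x,y,z\in\mathcal S_{k-3}$ with $x$ between $y$ and $z$ in every coordinate of $A_{k-3}$. In each remaining coordinate, $x$ lies above $y_0$ and below one of $y_1,\dots,y_{k-3}$. Hence $x\in B(y_0,\dots,y_{k-3},y,z)$, which proves the claim.

Now draw $N_k$ independent points. Almost surely they have no ties. A union bound over ordered tuples of $k+1$ distinct indices gives $1\le N_k^{k+1}\,\mathbb P(X_0\in B(X_1,\dots,X_k))$. ∎

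## S.3 Proof of Lemma 3.2

Let

$$
c=\sup_O\frac{G(O)-F(O)}{G(O)},
$$

where $O$ ranges over open boxes with $G(O)>0$. Clearly $c\le1$, and taking $O=\mathbb R^p$ shows that $c\ge0$. Every open box satisfies $G(O)-F(O)\le cG(O)$, including those with $G(O)=0$.

Fix $O$ with $G(O)>0$. Lemma 3.1, applied to $G(\cdot\mid O)$, gives points $y,z\in O$ in the support of $G$ such that $B=B(y,z)$ has $G(B)\ge h_2G(O)$. By hypothesis, $F(B)=G(B)$. Decomposing $O\setminus B$ into open boxes, we obtain

$$
G(O)-F(O)=G(O\setminus B)-F(O\setminus B)\le c\,G(O\setminus B)\le c(1-h_2)G(O).
$$

Thus $c\le c(1-h_2)$, so $c=0$ and $G(O)\le F(O)$ for every open box.

The complement of an open box is a finite disjoint union of open boxes, and both measures have total mass one. So $G(O)=F(O)$ for all open boxes, which implies $F=G$. ∎

## S.4 Proof of Theorem 3.3

If $F=G$, the rank matrix is clearly exchangeable. For the converse, assume continuous marginals by Section S.1, and let $D(x)=F(x)-G(x)$. We use induction on $p$.

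For $p=1$, which is Lehmann's case, exchangeability makes each of any three observations equally likely to be the largest. Hence

$$
\int F^2\,dG=\mathbb P(X,X'<Y)=\tfrac13,\qquad \int FG\,dG=\mathbb P(X,Y'<Y)=\tfrac13 .
$$

Also $\int G^2\,dG=\frac13$, so $\int D^2\,dG=0$. By continuity, $D$ vanishes on the support of $G$, and Lemma 3.2 gives $F=G$.

Let $p\ge2$, and let $A$ be a nonempty proper subset of the coordinates. Deleting columns preserves exchangeability. By induction, the marginals therefore satisfy $F_A=G_A$ and $F_{A^c}=G_{A^c}$.

For an ordering $(Z^1,Z^2,Z^3,Z^4)$ of the four observations, let $Z=(Z^3_A,Z^4_{A^c})$. Consider the event

$$
\{Z^1\le Z\ \text{ and }\ Z^2\le Z\ \text{ coordinatewise}\}.
$$

It is determined by the ranks, so by exchangeability its probability is the same for all orderings. In every ordering, $Z$ is independent of $(Z^1,Z^2)$ and has distribution $\lambda_A=G_A\otimes G_{A^c}$. Taking $(Z^1,Z^2)$ to be $(X,X')$, $(X,Y)$ and $(Y,Y')$ in turn gives

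$$
\int F^2\,d\lambda_A=\int FG\,d\lambda_A=\int G^2\,d\lambda_A .
$$

Hence $\int D^2\,d\lambda_A=0$. By continuity,

$$
D(y_A,z_{A^c})=0\qquad\text{for all }y,z\text{ in the support of }G .
$$

Taking $z=y$ shows that $D(y)=0$ on that support as well. So $D$ vanishes at all $2^p$ corners of $B(y,z)$. Inclusion–exclusion gives $F(B(y,z))=G(B(y,z))$, and Lemma 3.2 completes the induction. ∎

## S.5 Proof of Proposition 3.4

Let $\psi_n$ be the Legendre polynomial of degree $n$. On $[-1,1]$, it satisfies $|\psi_n|\le1$ and is orthogonal to all polynomials of lower degree. Let $F$ have density $1+\psi_n(2\Phi(x_1)-1)$ with respect to $G$. The columns of the message matrix remain independent, and only the distribution of the first one changes.

Suppose that the malicious entry $x_1$ has $\Phi(x_1)=u$. A specified ordering of the first column with $a$ benign entries below $x_1$ then has conditional probability

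$$
\frac{u^a(1-u)^{n-1-a}}{a!\,(n-1-a)!}.
$$

This polynomial has degree $n-1$. Its integral over $(0,1)$ is therefore unchanged by the weight $1+\psi_n(2u-1)$. ∎

## S.6 Proof of Lemma 3.5

Draw a matrix $M^\circ$ with $n$ independent rows from $G_\nu$. For each node $i$, let $j(i)$ be the first column $j\le p'$ in which that node has the strictly smallest absolute value. Set $j(i)=1$ if there is no such column. Obtain $M$ from $M^\circ$ by changing the sign of entry $(i,j(i))$ for every $i\in\mathcal I_m$.

The indices $j(i)$ depend only on the absolute values. Conditionally on these values, the sign vectors of the rows of $M$ are therefore independent. For each malicious row, the sign vector is uniform subject to $s_1\cdots s_{p'}=-1$. Since $p'$ is odd, this is the distribution of $-S$. Thus $M$ has the distribution of a message matrix under attack.

With probability $1-\beta(\nu)$, every node $i$ has the strictly smallest absolute value in column $j(i)$. On this event the $j(i)$ are distinct, so each column changes in at most one entry. That entry is smaller in absolute value than any other entry of its column, so each comparison involving it is decided by the sign of the other entry. Hence $M$ and $M^\circ$ have the same rank matrix.

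Applying this coupling independently in the $T$ epochs proves the lemma. ∎

## S.7 Proof of Theorem 3.6

Any fewer than $p'$ coordinates of $S$ are independent uniform signs, and $r<p'$ in both cases. By (2), it suffices to find $\nu$ with $\beta(\nu)\le\beta$ under which any $r$ coordinates are independent and uniform.

**Case (b).** Let $\nu$ be uniform on $(0,1)^p$. A given node is smallest in each column independently with probability $1/n$. So $\beta(\nu)\le n(1-1/n)^{p'}\le ne^{-(p-1)/n}$.

**Case (a).** We combine lexicographic orders, as in Spencer (1972), with the polynomial construction of $r$-wise independent variables (Joffe, 1974).

*Step 1: the distribution.* Choose a power of two $q$ with $p\le q\le2p$, and distinct elements $\alpha_1,\dots,\alpha_p$ of the field $\mathbb F_q$. Let $L=\lceil e^\kappa\rceil$. A *label* is a sequence $\omega=(f_1,\dots,f_L)$ of polynomials over $\mathbb F_q$ of degree less than $r$. There are $q^{rL}$ labels.

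For $j\le p$ and $\ell\le L$, fix bijections $\pi_{j\ell}:\mathbb F_q\to\{0,\dots,q-1\}$, to be chosen in Step 2. Draw a uniform label and independent uniform variables $W_j\in(0,1)$. Let $\nu$ be the distribution of

$$
U_j=\sum_{\ell=1}^L\pi_{j\ell}\big(f_\ell(\alpha_j)\big)\,q^{-\ell}+W_jq^{-L},\qquad 1\le j\le p .
$$

This distribution has a density. By interpolation, a uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ distinct points. Hence any $r$ coordinates of $U$ are independent and uniform, whatever the bijections are.

*Step 2: the bijections.* We show that they can be chosen with the following property.

> (P) For all labels $\omega^0,\dots,\omega^{n-1}$ with $\omega^i\ne\omega^0$ for $i\ge1$, there is a $j\le p'$ for which $\omega^0$ gives a strictly smaller $U_j$ than each other $\omega^i$, whatever the values of the variables $W$.

Write $\omega^i=(f^i_1,\dots,f^i_L)$, and let $\ell_i$ be the first position at which $\omega^i$ differs from $\omega^0$. Call the list $(\ell_i,f^0_{\ell_i},f^i_{\ell_i})_{1\le i\le n-1}$ the *type* of the tuple. There are at most $(Lq^{2r})^{n-1}$ types.

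The base-$q$ digits given by $\omega^0$ and $\omega^i$ agree before position $\ell_i$. So column $j$ has the required property if

$$
\pi_{j\ell_i}\big(f^0_{\ell_i}(\alpha_j)\big)<\pi_{j\ell_i}\big(f^i_{\ell_i}(\alpha_j)\big)\qquad\text{for }1\le i\le n-1. \tag{S2}
$$

This condition depends on the tuple only through its type.

Choose all the bijections independently and uniformly, and fix a type. Distinct polynomials of degree less than $r$ agree at no more than $r-1$ points. Thus at least $p'-(n-1)(r-1)$ columns $j\le p'$ have $f^0_{\ell_i}(\alpha_j)\ne f^i_{\ell_i}(\alpha_j)$ for every $i$.

Let $c_\ell$ be the number of indices $i$ with $\ell_i=\ell$. In such a column, (S2) asks each $\pi_{j\ell}$ to place one specified element before at most $c_\ell$ others. Its probability is therefore at least

$$
\prod_\ell\frac1{c_\ell+1}\ge\prod_\ell2^{-c_\ell}=2^{-(n-1)} .
$$

These events are independent across columns. By a union bound, the probability that some type fails (S2) in every column $j\le p'$ is at most

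$$
\exp\Big\{(n-1)\Big[\ln L+2r\ln q+\frac{r-1}{2^{n-1}}-\frac{p'}{(n-1)2^{n-1}}\Big]\Big\}. \tag{S3}
$$

Since $\ln L\le\kappa+\ln2$ and $q\le 2p$, the first three terms in the bracket sum to at most $\kappa+3r\ln(2p)\le2\kappa$. The hypothesis also gives $\kappa\ge3\ln6>5$, so $p>n$. Hence $p'/(n-1)\ge(p-1)/(n-1)>p/n$, and the subtracted term exceeds $2\kappa$. So (S3) is less than one, and bijections with property (P) exist. Fix such a choice.

*Step 3: the bound on $\beta(\nu)$.* By (P), if the $n$ nodes draw distinct labels, then each is strictly smallest in some column $j\le p'$. Since $\kappa>5$ and $n\ge3$, we have $q\ge p>120>e^3$, as well as $q>n$ and $L\ge4$. Therefore

$$
\beta(\nu)\le\binom n2q^{-rL}\le q^{2-L}\le e^{6-3L}\le e^{-L-2}\le\tfrac13\exp(-e^\kappa).
$$

**Proof of (3).** Let $\mathbb P_0$ denote probability when all nodes are benign. The events $\{\hat{\mathcal I}_m=I\}$ are disjoint, so some $I$ of size $n_m$ has $\mathbb P_0(\hat{\mathcal I}_m=I)\le\binom n{n_m}^{-1}$. Lemma 3.5 with $\mathcal I_m=I$ gives (3). Since $\binom n{n_m}\ge3$, success probability $2/3$ requires $T\beta\ge1/3$. ∎

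## S.8 Proof of Theorem 3.7

Assume continuous marginals by Section S.1, and let $P$ be the probability mass function of one rank matrix.

*Step 1: consistency.* If $i$ and $i'$ have the same type, then $P\circ\tau_{ii'}=P$. By symmetry, $\|P-P\circ\tau_{ii'}\|_2$ takes a common value $\Delta\le\sqrt2$ for all pairs of different types.

If $\Delta=0$, then $P$ is invariant under all transpositions and is exchangeable. The rank matrix of two benign and two malicious nodes is then exchangeable too, contradicting Theorem 3.3. Thus $\Delta>0$.

Let $T\ge T_0:=(6/\Delta)^4\ge324$. We have $\mathbb E\|\hat P-P\|_2^2\le1/T$, so

$$
\mathbb E\|\hat P-P\|_2\le T^{-1/2}\le T^{-1/4}/4 .
$$

Changing one epoch changes $\|\hat P-P\|_2$ by at most $\sqrt2/T$. By the bounded differences inequality (McDiarmid, 1989), this norm exceeds its mean by more than $t$ with probability at most $e^{-Tt^2}$. Taking $t=T^{-1/4}/4$ shows that $\|\hat P-P\|_2\le T^{-1/4}/2$, except with probability at most $e^{-\sqrt T/16}\le e^{-9/8}<1/3$.

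On this event, pairs of the same type have $\hat\Delta_{ii'}\le T^{-1/4}$. Pairs of different types have $\hat\Delta_{ii'}\ge\Delta-T^{-1/4}>T^{-1/4}$. Since $n_b>n/2$, the output is correct.

*Step 2: a lower bound on $\Delta$.* Let $n_b\ge4$, $k=n_b-2$ and $h=h_k$. Fix $k$ benign nodes, let $B$ be the box spanned by their messages, and put

$$
Q=\mathbb E\big(F(B)-G(B)\big)^2 .
$$

Let $b,b'$ be the other two benign nodes, and let $a,a'$ be two malicious nodes. Write $E_{uv}$ for the event that the messages of $u$ and $v$ both lie in $B$. This event is determined by the ranks, and expanding the square gives

$$
Q=\big[\mathbb P(E_{aa'})-\mathbb P(E_{ba'})\big]+\big[\mathbb P(E_{bb'})-\mathbb P(E_{ab'})\big].
$$

Each bracket is at most $\frac12\|P-P\circ\tau_{ab}\|_1$. There are $(n!)^p$ rank matrices without ties, so the Cauchy–Schwarz inequality gives $Q\le(n!)^{p/2}\Delta$. Hence

$$
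\ln T_0\le4\ln6+2np\ln n+4\ln(1/Q). \tag{S4}
$$

From (1), we also have

$$
\ln(1/h)\le n\big(2^{\,32p/2^{n_b}}+3p+2n\big). \tag{S5}
$$

*Step 3: sign-separated pairs.* Take $O$ as in (S1), and put $w=G(O)$. With probability $w^k$, all $k$ spanning messages lie in $O$. Conditionally on this event, $F(B)=0$, and $G(B)$ has mean at least $hw$ by Lemma 3.1. Jensen's inequality gives

$$
Q\ge w^{k+2}h^2\ge2^{-np}h^2 .
$$

Together with (S4) and (S5), this proves (a).

*Step 4: general pairs.* We make the proof of Lemma 3.2 quantitative. Put $\gamma=h/(8\ln(2p))$ and $\theta=1-\gamma\ge1/2$. Define

$$
c=\sup_O\frac{G(O)-F(O)}{G(O)^\theta}\le1,
$$

where $O$ ranges over open boxes with $G(O)>0$. The complement of an orthant is a disjoint union of $p$ open boxes. So, whichever sign $F(x)-G(x)$ has, some open box has $G(O)-F(O)\ge\delta/p$. Hence $c\ge\delta/p$.

Choose $O$ whose ratio is at least $(1-h/32)c$, and put $w=G(O)$. The ratio is at most $w^\gamma$, so

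$$
w\ge(\delta/(2p))^{1/\gamma}. \tag{S6}
$$

Conditionally on all $k$ spanning messages lying in $O$, the variable $G(B)/w$ takes values in $[0,1]$ and has mean at least $h$. It is therefore at least $h/2$ with conditional probability at least $h/2$.

For such a $B$, decompose $O\setminus B$ into at most $2p$ open boxes. The definition of $c$ and the concavity of $t\mapsto t^\theta$ give

$$
(G-F)(O\setminus B)\le c\,(2p)^\gamma\big((1-h/2)w\big)^\theta\le c\,w^\theta e^{h/8-h/4}\le c\,w^\theta(1-h/16).
$$

Subtracting this from $(G-F)(O)\ge c\,w^\theta(1-h/32)$, we obtain

$$
(G-F)(B)\ge\frac{c\,w^\theta h}{32}\ge\frac{\delta wh}{32p}.
$$

It follows that

$$
Q\ge w^k\cdot\frac h2\cdot\Big(\frac{\delta wh}{32p}\Big)^2 .
$$

By (S4) and (S6), $\ln T_0\le(np)^{C'}h^{-1}\ln(2/\delta)$ for an absolute constant $C'$. By (S5), $(np)^{C'}h^{-1}\le K$ when $C$ is large enough. This proves (b). ∎

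## S.9 Proof of Corollary 3.8

The upper bound follows from Theorem 3.7(a), because $n\le\sqrt p$.

For the lower bound, suppose first that $\kappa\ge3\ln(2p)$. Theorem 3.6(a) with $r=1$ gives $\ln\ln T^*\ge\kappa\ge(\kappa+\ln p)/2$.

Otherwise $\kappa+\ln p\le7\ln p$. For $n\le\sqrt p$ and $p$ large, Theorem 3.6(b) gives

$$
T^*\ge\frac{e^{(p-1)/n}}{3n}\ge\exp(p^{1/3}).
$$

Hence $\ln\ln T^*\ge\frac13\ln p\ge(\kappa+\ln p)/21$. ∎
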